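# MCMC DISTILLATION NEEDS TEACHERS THAT RUN FOR A CONSTANT FRACTION OF THE MIXING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MCMC distillation trains a one-step sampler by repeatedly fitting it to short Markov chains started from its own samples. The hope is that the generator accumulates the progress of these chains, so that many short runs can replace a long one. We prove that this can fail in high dimension, whatever the loss and optimizer. Consider any polynomial-size class of generators on $\mathbb R^d$ whose samples are spread out, and Langevin teachers that run for time at most $T$. We construct two smooth targets, with condition number arbitrarily close to one, whose means are at least $\rho=\sqrt d\,e^{-O(1+T)}$ apart. Telling them apart takes $\Omega(e^{\rho^2})$ teacher calls. The result covers the exact diffusion and unadjusted, annealed and Metropolis-adjusted steps. It follows that the minimax error in the mean is $\sqrt d\,e^{-\Theta(1+T)}$, up to constant factors, as it is without any distillation. Each teacher must therefore run for time $\Theta(\log d)$, which is the order of the mixing time.

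## 1 INTRODUCTION

Markov chain Monte Carlo (MCMC) pays for each independent sample with a long sequential run. Amortized MCMC tries to avoid such runs altogether (Li et al., 2017; see also Xie et al., 2018). It draws samples from a generator, improves them with a few transitions of a *teacher* chain, and fits the generator to the result. The target is a fixed point of this loop, and the trained generator produces a sample in one forward pass.

Two recent papers give convergence guarantees. Anonymous (2027), our starting point, proves weak convergence for Langevin teachers with step sizes $h_n\to0$, provided that the population fitting errors are $o(h_n)$. Pauline et al. (2026) prove convergence of an idealized update performed exactly in Wasserstein space. Both results assume that the student retains what the teacher gains.

The question behind these analyses is whether a student of feasible size can do so. Weak convergence makes a positive answer plausible. A small generator may miss the fine structure of a target, but it has enough parameters to represent the mean, and each teacher run should move the mean in the right direction.

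We show that this reasoning fails even for nearly Gaussian targets. The force that determines the mean can stay hidden until the chain has brought some fine structure to equilibrium. Fresh samples from the student lack that structure, so every teacher run has to rebuild it. For students of size $d^k$ and teachers of duration $T$, the best worst-case error $\mathcal R$ in the mean satisfies

$$
\tfrac14\sqrt d\,(2k)^{-C}e^{-CkT}\ \le\ \mathcal R\ \le\ 5\sqrt d\,e^{-T/2} \tag{1}
$$

over the range of training budgets given in Corollary 5.1. The upper bound uses a single round started from a standard Gaussian. For fixed $k$, all further rounds together are worth no more than a constant-factor increase in $1+T$.

Known failures of learned MCMC concern glassy targets (Ciarella et al., 2023) or energies trained with unconverged chains (Nijkamp et al., 2019). Our targets are fixed and mix rapidly. General oracle lower bounds cannot give our result either, because these targets can be sampled with $d^{o(1)}$ queries (OpenAI, 2026; Zou & Wang, 2026).

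The closest constructions are those of Zhou & Suzuki (2026) and Zou & Wang (2026). They gate a perturbation of the potential behind random Gaussian fields, and obtain subpolynomial query lower bounds in total variation. Park et al. (2026) use a hidden region to bound the dependence of Gaussian variational inference on the condition number. We share the gating idea. Our task is to keep a gate closed against exponentially many adaptive chains, each of which travels a distance of order $\sqrt d$.

Our contributions are the following.

- **An unconditional lower bound.** Theorem 4.4 applies to every training rule, with unlimited computation and memory. It assumes nothing about fitting errors and allows both fixed and vanishing step sizes.
- **The order of the required teacher length.** With polynomial-size students, time $\Theta(\log d)$ is necessary and sufficient for learning the mean (Corollary 5.1).
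- **Failure despite good approximation.** On our targets a Gaussian attains Riesz MMD $O(d^{-1/4})$, while distillation with bounded teacher time incurs $\Omega(d^{1/4})$ (Corollary 5.2). With polynomially many bits of feedback, the lower bound holds even if the student class contains the target (Corollary 5.3).

## 2 BACKGROUND

**Targets.** Fix $\epsilon\in(0,1/2]$. Let $\mathcal U_\epsilon$ be the set of smooth $U:\mathbb R^d\to\mathbb R$ such that $U-|x|^2/2$ has compact support, $\nabla U(0)=0$, and

$$
(1-\epsilon)I\preceq\nabla^2U\preceq(1+\epsilon)I .
$$

The target is $\pi\propto e^{-U}$, and $\gamma=\mathcal N(0,I_d)$. These potentials meet all the conditions that Anonymous (2027, Theorem 4.6) places on the target. Each $\pi$ has Poincaré constant at most $2$, covariance between $I/2$ and $2I$, and second moment at most $2d$ (Bakry et al., 2014).

**Langevin teachers.** Under synchronous coupling, the diffusion $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t$ contracts distances by $e^{-t/2}$. It therefore mixes from $\gamma$ in time $O(\log d)$. We also consider the chains

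$$
X_{j+1}=X_j-h_j\nabla U(X_j)+\sqrt{2s_j}\,\xi_j,\qquad 0\le h_j\le\min\{s_j,1/2\},\qquad \sum_j s_j\le T, \tag{2}
$$

where the $\xi_j\sim\gamma$ are independent. The choice $s_j=h_j$ gives the unadjusted Langevin algorithm (ULA). The choice $s_j>h_j$ includes the annealed teacher used in the experiments of Anonymous (2027).

## 3 MODEL

**Students.** A generator that outputs a point mass can store the state of a chain, and distillation then reduces to ordinary MCMC. The following definition excludes this kind of memorization.

**Definition 3.1.** A law $\mu$ is *$\sigma$-spread* if every linear subspace $V$ of dimension at most $\sqrt d$ satisfies

$$
\mu\{x:\ |x|\le2\sqrt d,\ \operatorname{dist}(x,V)\le\sigma|x|\}\le e^{-\sigma d}.
$$

A class $\mathcal M$ of laws is a *$\sigma$-spread class of size $S$* if it is covered by at most $e^S$ total variation balls of radius $e^{-d}$ with $\sigma$-spread centers.

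Put $\sigma_0=(2\pi e^{10})^{-1}$. For $d\ge4$ and $\Lambda\ge1$, every law with density at most $\Lambda^d$ is $\sigma_0\Lambda^{-2}$-spread (Appendix A.7). Examples are conditional Gaussian generators with standard deviations bounded below, and normalizing flows with a Gaussian base and log-determinant $O(d)$. Every target in $\mathcal U_\epsilon$ is also an example.

A family indexed by $S$ bits has size $S$. Real parameters are allowed too. If $\theta\in[0,1]^n$ and $\theta\mapsto\mu_\theta$ is $e^n$-Lipschitz in total variation, the size is $O(n(n+d))$.

**Procedures.** A *distillation procedure* with class $\mathcal M$, teacher time $T$ and radius $\rho$ makes $N$ calls of the following form.

1. Using everything seen so far, it selects $\mu\in\mathcal M$ and a teacher. The teacher is one of the following:
   - the diffusion, run for time at most $T$;
   - a chain (2);
   - at most $\rho^2$ steps of (2) with Metropolis corrections.
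2. A point $X_0\sim\mu$ is drawn with fresh randomness, and the teacher runs from it.
3. The procedure sees all the randomness used and all visited and proposed points. It also sees the restriction of $U$ to the $\rho$-neighborhood of these points.

Its output is an arbitrary function of what it has seen.

Algorithm 1 of Anonymous (2027) is such a procedure for every discrepancy and optimizer. There, $N$ is the batch size times the number of rounds. The neighborhood in step 3 is extra information, which only strengthens the lower bound.

## 4 A LOWER BOUND FOR MCMC DISTILLATION

Fix $\sigma\in(0,\sigma_0]$, integers $d,k\ge1$, and $T\ge0$. For a sufficiently large constant $C=C(\sigma,\epsilon)$, set

$$
\rho=\sqrt d\,(2k)^{-C}e^{-CkT}, \tag{3}
$$

and assume $\rho\ge1$.

### 4.1 A statistic that the student cannot retain

The construction uses the parameters

$$
p=p_0k,\quad a=p^{-6},\quad m=\lfloor d\,p^{-2C_1}e^{-32pT}\rfloor,\quad \delta=\sqrt{m/d},\quad r=\delta\sqrt m .
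$$

The constants $p_0$ and $C_1$, and $C_2$ below, are chosen in Appendix A.1. Let $J_1,\dots,J_m\in(\mathbb R^d)^{\otimes p}$ have independent standard Gaussian entries. Define $f,F:\mathbb R^d\to\mathbb R^m$ by $f_i(w)=\langle J_i,w^{\otimes p}\rangle$ and $F(x)=f(x/\sqrt d)$. Put

$$
q=\frac{|x|^2}{d},\qquad R=\frac{|F|^2}{m},\qquad Y=q^p-R,\qquad H=DF\,DF^\top-pq^{p-1}I_m .
$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The base target $\pi_0\propto e^{-U_0}$ has potential

$$
U_0=\frac{|x|^2}{2}+W,\qquad W=\frac a2|F|^2\,\zeta(R-1)\,\zeta\big(p(q-1)\big). \tag{4}
$$

At a point chosen without knowledge of $J$, the deficit $Y$ is close to zero. The penalty $W$ raises its equilibrium value to $Y_*=a/(1+a)$. Define

$$
\Phi=\max\{q-1,\ \|H\|,\ Y_*-Y\},\qquad A=\{\Phi\le p^{C_2}\delta\},
$$

$$
A_0=\{x\ne0:\ |x|\le2\sqrt d,\ Y\ge aq^p/4\}.
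$$

Lemma A.1 defines an event of probability at least $1/2$ on which we call $J$ *regular*.

**Lemma 4.1 (Equilibrium).** *If $J$ is regular, then $\pi_0(A)\ge0.9$.*

**Lemma 4.2 (Teacher).** *Let $J$ be regular and $X_0=x_0\notin A_0$. For any chain (2) with potential $U_0$, the probability that some iterate is at distance less than $6r$ from $A$ is at most $e^{-r^2}$. The same holds for the diffusion on $[0,T]$.*

**Lemma 4.3 (Student).** *Let $\mathcal M$ be a $\sigma$-spread class of size $d^k$. With probability at least $1-e^{-d}$ over $J$, every $\mu\in\mathcal M$ satisfies $\mu(A_0)\le7e^{-r^2}$.*

The difficulty in Lemma 4.2 is overshooting. A well-chosen start could drive $Y$ through $Y_*$ in a short time. Because $m\ll d$, however, $q$ and $H$ evolve almost as they would for a Gaussian target. If they satisfy the constraints of $A$ at some time, they nearly satisfied them at all earlier times, and then $Y$ can approach $Y_*$ only at an exponential rate. The argument draws on the eigenfunction method of Wilson (2004) and on the uniform bounds for spin-glass observables of Ben Arous et al. (2020).

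### 4.2 Indistinguishable targets with distant means

By these lemmas, training never sees the region that carries most of $\pi_0$. We place a force there that moves the mean in either of two directions.

**Theorem 4.4 (Lower bound for distillation).** *Let $\rho\ge1$ be given by (3). For every $\sigma$-spread class $\mathcal M$ of size $d^k$, there are $U_+,U_-\in\mathcal U_\epsilon$ with the following properties.*

1. *Their targets satisfy $\pi_\pm(\pm x_1\ge\rho)\ge1-e^{-\rho^2}$ and $\pm\,\mathbb E_{\pi_\pm}x_1\ge\rho$.*
2. *Consider any procedure with class $\mathcal M$, teacher time $T$, radius $\rho$ and $N$ calls. Its runs on $U_+$ and $U_-$ can be coupled to be identical with probability at least $1-Ne^{-\rho^2}$.*

The lemmas are proved in Appendices A.3–A.5 and the theorem in Appendix A.6. The procedure may know both potentials in advance, so that only the sign is hidden. Since the exact diffusion is an allowed teacher, the failure does not come from discretization bias.

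## 5 CONSEQUENCES

The proofs for this section are in Appendix A.7.

### 5.1 The required teacher length

Let $\mathcal R$ be the infimum of $\sup_{U\in\mathcal U_\epsilon}\mathbb E|\hat x-\mathbb E_\pi X|$. The infimum is over all $\sigma$-spread classes of size $d^k$ and all procedures as in Theorem 4.4 that output a vector $\hat x$.

**Corollary 5.1.** *If $\rho\ge1$ and $e^T\le N\le e^{\rho^2}/2$, then (1) holds. Moreover, there is $c=c(\sigma,\epsilon)>0$ such that, for large $d$ and $d\le N\le\exp(d^{0.9})$,*

$$
\mathcal R\ge d^{0.4}\ \text{ if } k\le d^c\text{ and }kT\le c\log d,\qquad\quad \mathcal R\le5\ \text{ if }T\ge\log d .
$$

Thus polynomial-size students need $T=\Theta(\log d)$, and teachers of bounded duration need students of size $d^{\Omega(\log d)}$.

The restart from a spread law is essential. Suppose that each call continues the previous diffusion instead, as with persistent chains (Tieleman, 2008). The time average then has error at most $6\sqrt{d/(NT)}$ once $NT\ge1$, however small $T$ is.

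### 5.2 Sample-based discrepancies

Let $\mathrm{SW}_1$ denote the sliced Wasserstein distance. Let $\mathrm{MMD}$ denote the Riesz discrepancy with exponent one:

$$
\mathrm{MMD}^2(\mu,\nu)=\mathbb E|X-Z|-\tfrac12\mathbb E|X-X'|-\tfrac12\mathbb E|Z-Z'|,
$$

where $X,X'\sim\mu$ and $Z,Z'\sim\nu$ are independent.

**Corollary 5.2.** *Fix $k$ and $T$. There is $c>0$ such that the following holds for large $d$. Suppose a procedure as in Theorem 4.4 makes at most $e^{cd}$ calls and outputs a law $\hat\mu$ with a finite first moment. Then each of the inequalities*

$$
\mathrm{SW}_1(\hat\mu,\pi)\ge c,\qquad \mathrm{MMD}(\hat\mu,\pi)\ge c\,d^{1/4}
$$

*holds with probability at least $1/4$ for some $\pi\in\{\pi_+,\pi_-\}$. In contrast, every target in $\mathcal U_\epsilon$ is within MMD $O(d^{-1/4})$ of an isotropic Gaussian.*

### 5.3 Unrestricted student classes

**Corollary 5.3.** *Allow every $\sigma$-spread law as a student, including all the targets in $\mathcal U_\epsilon$. Consider a procedure in which each student is a fixed function of an initial random seed and a string of at most $d^k$ bits computed from the history. Then there are $U_\pm$ for which Theorem 4.4 holds for this procedure, with coupling probability at least $1-Ne^{-\rho^2}-2e^{-d}$.*

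This covers spread generators of any size that are trained on polynomially many teacher outputs, each stored in polynomially many bits.

## 6 CONCLUSION

Repeated distillation does not in general turn many short chains into a long one. Even on nearly Gaussian targets, a spread student of polynomial size saves at most a constant factor in the teacher time needed to learn the mean. This is consistent with the theorem of Anonymous (2027), which takes a limit in fixed dimension and assumes vanishing fitting errors. An efficient version of that theorem needs additional structure in the target, or chains that persist between rounds.

Our result is a worst-case statement with large constants, and it makes no prediction for particular benchmarks. It does not cover Hamiltonian or preconditioned teachers. We also leave open whether students of size $d^k$ can attain the speed-up of order $k$ that (1) permits.

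## A THEORETICAL DETAILS AND PROOFS

### A.1 Constants and conventions

Matrices and multilinear maps carry the operator norm. We write $O^*(y)$ for a quantity of norm at most $p^cy$, where $c$ is an absolute constant that does not depend on $C_1$.

The constants are chosen in the following order.

1. The absolute constant $C_2$ is fixed in Appendix A.3.
2. The absolute constant $C_1\ge10$ is taken large compared with the finitely many exponents $c$ below.
3. The integer $p_0$ is taken large in terms of $\sigma$ and $\epsilon$.
4. We take $C\ge32p_0$ such that $(2k)^C\ge2p^{2C_1+2}$ for all $k\ge1$.

Since $r=m/\sqrt d=\delta^2\sqrt d$ and $\rho\ge1$, these choices give

$$
r\ge p^2\rho,\qquad p\le d^{1/40},\qquad \max\{d^{-1/4},m^{-1/2}\}\le\delta\le p^{-C_1}e^{-16pT}. \tag{5}
$$

In particular, $d\ge p_0$ is large. We use the regions

$$
\mathcal B=\{q\le1+2/p\},\qquad \Omega=\{q\le1+1/p,\ R\le2\}.
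$$

On the ball $\mathcal B$ we have $q^{p/2}\le e$. On $\Omega$ we have $\nabla W=aDF^\top F$.

### A.2 Regularity of the random map

**Lemma A.1.** *With probability at least $1/2$, the tensor $J$ is regular, meaning that:*

1. *$\|DF\|\le6p^2$, $\|D^2F\|\le6p^3/\sqrt d$ and $|\Delta F|\le6p^3$ on $\mathcal B$;*
2. *$\Delta H=O^*(\delta)$ on $\mathcal B$;*
3. *$\int_{\mathcal B}(\|H\|^2+Y^2)\,d\gamma=O^*(\delta^2)$.*

*Proof.* **Part 1.** View $J$ as a multilinear form of order $p+1$. Unit vectors satisfy $|\bigotimes_iw_i-\bigotimes_iw_i'|^2\le\sum_i|w_i-w_i'|^2$, so the Sudakov–Fernique inequality gives $\mathbb E\|J\|\le(p+1)\sqrt d$. By Gaussian concentration, $\|J\|\le2p\sqrt d$ except with probability $e^{-d/2}$.

The trace of $J$ over two of its $\mathbb R^d$ slots has independent $\mathcal N(0,d)$ entries. Its norm is therefore at most $2pd$, with the same exceptional probability. Assume these bounds for all pairs of slots. Differentiating $F$ then gives Part 1, and also $\|D\Delta F\|\le6p^4/\sqrt d$ on $\mathcal B$.

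**Part 2.** For unit vectors $u\in\mathbb R^m$ and $w\in\mathbb R^d$, let $\nu(u,w)$ be the Frobenius norm of $\nabla^2\langle u,f\rangle(w)$. The covariance of $\langle u,f\rangle$ is $\langle w,w'\rangle^p$, and

$$
\sum_i\partial_{w_i}\partial_{w_i'}\langle w,w'\rangle^n=n(d+n-1)\langle w,w'\rangle^{n-1}.
$$

Applying this identity twice gives $\mathbb E\nu^2=p(p-1)(d+p-1)(d+p-2)$.

The function $\nu(u,w)$ is $p^2$-Lipschitz in the entries of $J$. When $\|J\|\le2p\sqrt d$, it is also $O^*(d)$-Lipschitz in $(u,w)$. Apply Gaussian concentration on a product of $1/d$-nets, which has at most $(3d)^{2d}$ points. Outside a further event of probability $e^{-d}$, we obtain

$$
\nu(u,w)=\sqrt{p(p-1)}\,d+O^*(\sqrt{d\log d})\qquad\text{for all }u,w .
$$

By homogeneity and (5),

$$
\sum_{i,l}\partial_{il}F\,\partial_{il}F^\top=p(p-1)q^{p-2}I+O^*(\delta)\qquad\text{on }\mathcal B .
$$

Part 2 follows by comparing

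$$
\Delta(DF\,DF^\top)=2\sum_{i,l}\partial_{il}F\,\partial_{il}F^\top+(D\Delta F)DF^\top+DF(D\Delta F)^\top
$$

with $\Delta(pq^{p-1})=2p(p-1)q^{p-2}+O^*(1/d)$.

**Part 3.** Fix $x\in\mathcal B\setminus\{0\}$ and let $w=x/|x|$. The rows of $Df(w)$ are independent centered Gaussians with covariance $pI+p(p-1)ww^\top$. Hence $H(x)$ has the law of

$$
q^{p-1}\big[p(ZZ^\top/d-I)+p(p-1)(Zw)(Zw)^\top/d\big],
$$

where $Z$ is an $m\times d$ standard Gaussian matrix. Since $\mathbb E\|ZZ^\top/d-I\|^2=O(m/d)$ (Vershynin, 2018, Theorem 4.6.1), we get $\mathbb E\|H(x)\|^2=O^*(\delta^2)$. Also $R(x)$ has the law of $q^p\chi_m^2/m$, so $\mathbb EY(x)^2=2q^{2p}/m$. Integrate in $x$ and apply Markov's inequality with failure probability $1/4$. ∎

We record three consequences for regular $J$.

First, on $\mathcal B$ the functions $q$, $q^p$ and $H$ are $O^*(d^{-1/2})$-Lipschitz, and $\sqrt R$ is $6p^2m^{-1/2}$-Lipschitz. In particular,

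$$
q(y)\le1+\tfrac1{2p},\quad R(y)\le\tfrac32,\quad |x-y|\le p^{-3}\sqrt m\quad\Longrightarrow\quad x\in\Omega. \tag{6}
$$

Second, $W$ is supported in $\mathcal B\cap\{R\le3\}$. On that set $|\nabla R|=O(p^2/\sqrt m)$ and $\|\nabla^2R\|=O(p^4/m)$. The function $pq$ obeys the same bounds. Since $a=p^{-6}$, the chain rule gives

$$
|\nabla W|\le p^{-3}\sqrt m,\qquad \|\nabla^2W\|\le1/p\le\epsilon/2\qquad\text{on }\mathbb R^d. \tag{7}
$$

Third, $\Phi(y)\le a/4$ implies $q(y)^p\le3/2$ and $Y(y)\ge a/2$. Therefore

$$
\Phi(y)\le a/4\quad\Longrightarrow\quad y\in A_0,\quad q(y)\le1+\tfrac1{2p},\quad R(y)\le\tfrac32 . \tag{8}
$$

### A.3 Proof of Lemma 4.1

Run the diffusions for $U_0$ and for $|x|^2/2$ from the same point with the same noise. Their difference $e_t$ solves $\dot e_t=-e_t-\nabla W(X_t)$, so $|e_t|\le\sup|\nabla W|$. A weak limit as $t\to\infty$ gives a coupling of $X\sim\pi_0$ and $\xi\sim\gamma$ with $|X-\xi|\le p^{-3}\sqrt m$.

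We have $\int(q-1)^2d\gamma=2/d$, and $|R-1|\le|Y|+O^*(|q-1|)$ on $\mathcal B$. By Lemma A.1 and Chebyshev's inequality, $\xi$ satisfies the conditions on $y$ in (6) except with probability $O^*(\delta^2)$. When it does, $X\in\Omega$, and the values of $q$ and $H$ at the two points differ by $O^*(\delta)$. Both functions are $O^*(1)$ on $\Omega$, so

$$
\pi_0(\Omega^c)+\int_\Omega\big((q-1)^2+\|H\|^2\big)\,d\pi_0=O^*(\delta^2). \tag{9}
$$

Let $L=\Delta-\nabla U_0\cdot\nabla$, $\Gamma=DF\,DF^\top$ and $R_*=1/(1+a)$. On $\Omega$,

$$
\begin{aligned}
LR&=\frac2m\big(\operatorname{tr}\Gamma+\langle F,\Delta F\rangle-aF^\top\Gamma F\big)-2pR\\
&=-2p(1+a)(R-R_*)+O^*(|q-1|+\|H\|+\delta).
\end{aligned}
$$

Consider the compactly supported function $g=(R-R_*)^2\zeta(R-1)\zeta(p(q-1))$. On its support, $Lq$, $LR$, $\nabla q$ and $\nabla R$ are all $O^*(1)$, so $Lg=O^*(1)$. On $\Omega$, Young's inequality gives

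$$
Lg=2(R-R_*)LR+2|\nabla R|^2\le-(R-R_*)^2+O^*\big((q-1)^2+\|H\|^2+\delta^2\big).
$$

Since $\int Lg\,d\pi_0=0$, equation (9) yields $\int_\Omega(R-R_*)^2d\pi_0=O^*(\delta^2)$.

Now $Y_*-Y=(1-q^p)+(R-R_*)$, so $\int_\Omega\Phi^2d\pi_0=O^*(\delta^2)$. Choose $C_2$ so that Markov's inequality gives $\pi_0(\Omega\setminus A)\le1/20$. For large $C_1$, equation (9) gives $\pi_0(\Omega^c)\le1/20$. ∎

### A.4 Proof of Lemma 4.2

Consider a chain (2), and split each step into a jump and a Brownian segment. The jump takes $X_j$ to $X_j'=X_j-h_j\nabla U_0(X_j)$. With $t_j=\sum_{i<j}s_i$, the segment

$$
V_t=X_j'+\sqrt2(B_t-B_{t_j}),\qquad t_j\le t\le t_{j+1},
$$

runs from $X_j'$ to $X_{j+1}$. We call this sequence of jumps and segments the *path*.

**Jumps.** Let $x\in\Omega$, $h\le1/2$ and $h'=h/(1-h)$. The jump ends at $x'=(1-h)x''$, where $x''=x-h'\nabla W(x)$. By (7), $x''\in\mathcal B$. Homogeneity and the Lipschitz bounds give

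$$
q(x')=(1-h)^2q(x)+O^*(h\delta),\qquad H(x')=(1-h)^{2p-2}H(x)+O^*(h\delta). \tag{10}
$$

In the rest of this paragraph, functions without an argument are evaluated at $x$. Taylor's formula gives $F(x'')=F-ah'\Gamma F+O^*(hm/\sqrt d)$. By convexity of the squared norm,

$$
Y(x'')\le Y+2aph'q^{p-1}R+h\,O^*(\|H\|+\delta).
$$

Put $z=Y_*-Y$. We have $q^{p-1}R\le1-Y+O^*((q-1)_+)$ and $a(1-Y)=Y_*+az$. Thus

$$
Y(x'')\le(1+2ph')Y_*-(1-2aph')z+h\,O^*\big((q-1)_++\|H\|+\delta\big).
$$

Homogeneity gives $Y(x')=(1-h)^{2p}Y(x'')$, and Bernoulli's inequality gives $(1-h)^{2p}(1+2ph')\le1$. Therefore

$$
Y_*-Y(x')\ge(1-h)^{2p}(1-2aph')\,z-h\,O^*\big((q-1)_++\|H\|+\delta\big). \tag{11}
$$

The three multipliers in (10) and (11) all lie in $[e^{-5ph},1]$.

**Brownian segments.** On $\Omega$, Lemma A.1 gives

$$
\Delta q=2,\qquad \Delta H=O^*(\delta),\qquad \Delta Y=-\tfrac2m\operatorname{tr}H+O^*(\delta). \tag{12}
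$$

For $g\in\{q,H,Y\}$, define

$$
M_t^g=\sqrt2\int_0^t\mathbf 1_\Omega(V_s)\,Dg(V_s)\,dB_s .
$$

The quadratic variations of $M^q$ and of $u^\top M^Hu$, for a unit vector $u$, are $O^*(T/d)$. That of $M^Y$ is $O^*(T/m)$.

A continuous martingale started at zero with quadratic variation at most $v$ satisfies $\mathbb P(\sup|M|\ge y)\le2e^{-y^2/(2v)}$. Apply this with $u$ in a $1/4$-net of size $9^m$. Outside an event of probability $2(9^m+1)e^{-5m}+2e^{-5r^2}\le e^{-r^2}$, we obtain

$$
M_*:=\max_g\sup_t\|M_t^g\|=O^*((1+T)\delta). \tag{13}
$$

On every interval where $V$ stays in $\Omega$, the martingale term in Itô's formula for $g(V)$ has the same increments as $M^g$. This holds because their difference has constant quadratic variation there (Revuz & Yor, 1999, Proposition IV.1.13).

Assume (13), and suppose that $\operatorname{dist}(X_n,A)<6r$ for some $n$. It remains to show that $X_0\in A_0$. By (6), (8) and the Lipschitz bounds, $X_n\in\Omega$ and $\Phi(X_n)=O^*(\delta)$.

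**A backward estimate.** Suppose that the path lies in $\Omega$ from some point up to $X_n$. We claim that, on this whole portion,

$$
\Phi\le(1+T)^3e^{15pT}O^*(\delta)\le a/8. \tag{14}
$$

The second inequality follows from (5), which also gives $M_*\le a/8$.

To prove the first, consider a recursion

$$
z_{i+1}\ge\alpha_iz_i-s_i\eta+M_{t_{i+1}}-M_{t_i},\qquad \alpha_i\in[e^{-5ph_i},1],
$$

with $\eta\ge0$ and $\sup|M|\le M_*$. Unroll it from $j$ to $n$. The martingale increments receive monotone weights in $[0,1]$, so summation by parts bounds their total by $2M_*$. Hence

$$
z_j\le e^{5pT}\big((z_n)_++T\eta+2M_*\big). \tag{15}
$$

The same bound holds in norm for a matrix recursion that is an equality, with errors of norm at most $s_i\eta$.

Apply (15) three times to the complete steps in the portion, using (10)–(12).

1. Take $z=q-1$. Since $(1-h_i)^2+2s_i\ge1$, the recursion holds with $\eta=O^*(\delta)$.
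2. Take $z=H$, again with $\eta=O^*(\delta)$.
3. Take $z=Y_*-Y$, with $\eta=O^*(\sup(q-1)_++\sup\|H\|+\delta)$. The suprema are over the portion.

After each application, extend the bound from the iterates to the Brownian segments. By (12), the value of $q-1$, $\|H\|$ or $Y_*-Y$ within a segment exceeds its value at the end of that segment by at most $T\eta+2M_*$. This proves (14).

**The whole path lies in $\Omega$.** We argue backward from $X_n$. Suppose that the path lies in $\Omega$ from $X_{j+1}$ onward.

Take the longest final piece of the preceding Brownian segment that lies in the closed set $\Omega$. By (14), (8) and (6), its first point is interior to $\Omega$. By continuity, the piece is the entire segment. It follows that $Y(X_j')\ge0$ and

$$
q(X_j')\le q(X_{j+1})-2s_j+2M_*\le(1-h_j)^2+a/2 .
$$

The point $y=X_j'/(1-h_j)$ therefore satisfies $q(y)\le1+2a$ and $Y(y)\ge0$. Hence $R(y)\le(1+2a)^p\le3/2$. By (7), $|X_j-y|\le p^{-3}\sqrt m$, so (6) gives $X_j\in\Omega$.

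By induction, (14) holds at $X_0$, and (8) gives $X_0\in A_0$. This proves the lemma for chains.

For the diffusion, let the mesh of a ULA chain tend to zero. The Euler scheme converges in probability, uniformly on $[0,T]$. The set $\{\operatorname{dist}(\cdot,A)<6r\}$ is open, so the bound on the hitting probability passes to the limit. ∎

### A.5 Proof of Lemma 4.3

Fix a $\sigma$-spread law $\mu$. Put $K=2d^k$, $b=a/4$ and $\lambda=b/2$. We bound

$$
\mathbb E_J\,\mu(A_0)^K=\mathbb E_{x_1,\dots,x_K}\,\mathbb P_J(x_1,\dots,x_K\in A_0),
$$

where the $x_i\sim\mu$ are independent.

Call an index $i$ *bad* if $|x_i|\le2\sqrt d$ and $x_i$ is within $\sigma|x_i|$ of the span of at most $\sqrt d$ earlier points. Given the earlier points, this has probability at most $K^{\sqrt d}e^{-\sigma d}\le e^{-\sigma d/2}$, by (5). The number $n_b$ of bad indices therefore satisfies

$$
\mathbb E\,e^{\sigma dn_b/2}\le2^K. \tag{16}
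$$

We may assume that $0<|x_i|\le2\sqrt d$ for all $i$, since otherwise the inner probability is zero. Set

$$
w_i=x_i/|x_i|,\qquad \phi_i=w_i^{\otimes p},\qquad Q_i=I+\lambda\sum_{l<i}\phi_l\phi_l^\top .
$$

**Each good point contributes a nearly new direction.** Let $i$ be an index that is not bad. We use a greedy energy argument in the style of Frieze & Kannan (1999). Start from $V=\{0\}$. While some $l<i$ satisfies $|\langle P_{V^\perp}w_i,w_l\rangle|>d^{-1/4}$, add $w_l$ to $V$.

Each addition lowers $|P_{V^\perp}w_i|^2$ by more than $d^{-1/2}$, so there are at most $\sqrt d$ additions. At the end, $w_i=u+v$ with $u\in V$, $v\perp V$, and

$$
|v|\ge\sigma,\qquad |\langle v,w_l\rangle|\le d^{-1/4}\quad\text{for all }l<i .
$$

Expand $(u+v)^{\otimes p}$ into $2^p$ mutually orthogonal products. Let $\tau$ be the sum of those with at least $p\sigma^2/2$ factors $v$. By Chernoff's bound,

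$$
\langle\tau,\phi_i\rangle=|\tau|^2=\mathbb P\big(\mathrm{Bin}(p,|v|^2)\ge p\sigma^2/2\big)\ge1-e^{-p\sigma^2/8}.
$$

For large $p_0$ we have $k\le p\sigma^2/8$ and $d^{\sigma^2/8}\ge8$. Hence

$$
\sum_{l<i}\langle\tau,\phi_l\rangle^2\le K\,4^p\,d^{-p\sigma^2/4}\le2^{1-p}.
$$

Since $b=p^{-6}/4$ and $p\ge p_0$, it follows that

$$
\langle\phi_i,Q_i^{-1}\phi_i\rangle\ge2\langle\tau,\phi_i\rangle-\langle\tau,Q_i\tau\rangle\ge1-e^{-p\sigma^2/8}-2^{1-p}\ge1-b/4 .
$$

**A Gaussian small-ball bound.** We use the determinant identity familiar from linear bandits (Abbasi-Yadkori et al., 2011). Together with $\log(1+t)\ge t-t^2/2$, it gives

$$
\log\det Q_{K+1}=\sum_i\log\big(1+\lambda\langle\phi_i,Q_i^{-1}\phi_i\rangle\big)\ge(K-n_b)\lambda(1-b/2).
$$

If $x_i\in A_0$, then $|f(w_i)|^2\le(1-b)m$. Moreover,

$$
\mathbb E_J\exp\Big(-\frac\lambda2\sum_i|f(w_i)|^2\Big)=(\det Q_{K+1})^{-m/2}.
$$

Markov's inequality and the bound $\lambda m\le\sigma d$ now give

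$$
\mathbb P_J(x_1,\dots,x_K\in A_0)\le\exp\big(-b^2mK/8+\sigma dn_b/2\big).
$$

By (5), $b^2m/8\ge\delta^2m=r^2$. Thus (16) yields $\mathbb E_J\,\mu(A_0)^K\le(2e^{-r^2})^K$, and so

$$
\mathbb P_J\big(\mu(A_0)>6e^{-r^2}\big)\le3^{-K}.
$$

A union bound over the at most $e^{d^k}$ centers of the cover has failure probability at most $e^{-d}$. Passing from a center to a member of $\mathcal M$ adds at most $e^{-d}\le e^{-r^2}$ to the mass of $A_0$. ∎

### A.6 Proof of Theorem 4.4

By Lemmas A.1 and 4.3, we can fix a regular $J$ such that $\mu(A_0)\le7e^{-r^2}$ for all $\mu\in\mathcal M$.

**The potentials.** We use the regularization theorem of Lasry & Lions (1986). If $u$ is bounded and $1$-Lipschitz, then

$$
x\mapsto\sup_z\inf_y\Big[u(y)+\frac{|z-y|^2}{2r}-\frac{|z-x|^2}{r}\Big]
$$

is $1$-Lipschitz, is within $r/2$ of $u$, and has a $(2/r)$-Lipschitz gradient.

Apply this to $u=\min\{\operatorname{dist}(\cdot,A),10r\}$, and mollify at radius $r/2$. The result is a smooth $\tilde u$ with $|\tilde u-u|\le r$, $|\nabla\tilde u|\le1$ and $\|\nabla^2\tilde u\|\le2/r$. The cutoff $\chi=\zeta(\tilde u/(2r))$ equals $1$ within distance $r$ of $A$ and vanishes at distance $5r$ or more. Define

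$$
\varphi(x)=\frac{r^2}{p}\,\chi(x)\tanh(x_1/r),\qquad U_\pm=U_0\mp\varphi .
$$

The function $\varphi$ has compact support, and $\|\nabla^2\varphi\|=O(1/p)\le\epsilon/2$. It vanishes near the origin, because $\Phi(0)=Y_*$ whereas $\Phi=O^*(\delta)$ within $6r$ of $A$. By (7), $U_\pm\in\mathcal U_\epsilon$.

**Separation.** Put $\theta=r/p\ge p\rho$ and $s=\theta/8$, and let $X\sim\pi_0$. Since $U_0$ is even, $X_1$ is centered, and its variance is at most $2$. By Lemma 4.1, the event $\{X\in A,\ |X_1|\le s/2\}$ has probability at least $3/4$. On this event $\varphi(X+se_1)\ge\theta s/3$. In every case $\varphi(X+se_1)\ge-\theta|X_1|$.

Translate the variable of integration by $se_1$ and apply Jensen's inequality. Using $\mathbb E\nabla U_0(X)=0$ and $\nabla^2U_0\preceq2I$, we obtain

$$
\begin{aligned}
\log\int e^\varphi d\pi_0&\ge\mathbb E\big[\varphi(X+se_1)-U_0(X+se_1)+U_0(X)\big]\\
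&\ge\theta s/4-2\theta-s^2\ \ge\ \theta^2/100 .
\end{aligned}
$$

On $\{x_1\le\theta/200\}$ we have $\varphi\le\theta^2/200$. Hence

$$
\pi_+(x_1\le\theta/200)\le e^{-\theta^2/200}.
$$

Under $\pi_+$, the mean of $x_1$ is within $\sqrt2$ of its median. For large $p_0$ we have $\theta/200\ge\rho+2$, which proves the first claim for $\pi_+$. Replacing $e_1$ by $-e_1$ proves it for $\pi_-$.

**Indistinguishability.** Run the procedure on $U_0$. Say that a call *reaches the gate* if some visited or proposed point is at distance less than $6r$ from $A$.

In a Metropolized call, each proposal is an iterate of an unadjusted chain driven by a subsequence of the triples $(h_j,s_j,\xi_j)$. There are at most $2^{\rho^2}$ subsequences, and Lemma 4.2 applies to each fixed one. Conditionally on the past, a call of any type therefore reaches the gate with probability at most

$$
7e^{-r^2}+2^{\rho^2}e^{-r^2}\le e^{-\rho^2}.
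$$

Now run the procedure on $U_+$ and $U_-$ with the same randomness. If no call of the $U_0$ run reaches the gate, then $\varphi$ vanishes on every neighborhood revealed in that run, because $\rho<r$. Induction over the calls, with pathwise uniqueness for the diffusion, shows that all three runs coincide. A union bound over the $N$ calls completes the proof. ∎

### A.7 Proofs of the remaining statements

**Bounded densities are spread.** Let $\sigma=\sigma_0\Lambda^{-2}$. On the set in Definition 3.1,

$$
\frac{|P_Vx|^2}{2}+\frac{|P_{V^\perp}x|^2}{2\sigma^2}\le4d .
$$

Since $\dim V\le d/2$, a Gaussian integral bounds the volume of this set by $e^{4d}(2\pi\sigma)^{d/2}=(e\Lambda)^{-d}$. Its mass is therefore at most $e^{-d}$. Targets in $\mathcal U_\epsilon$ have density at most $1$.

**Corollary 5.1.** The open balls of radius $\rho$ around the two means are disjoint. By Theorem 4.4, for one of the two targets the estimate misses the correct ball with probability at least $(1-Ne^{-\rho^2})/2\ge1/4$. Thus $\mathcal R\ge\rho/4$.

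For the upper bound, average the endpoints of $N$ diffusions started from $\gamma$. The bias is at most $e^{-T/2}W_2(\gamma,\pi)\le3\sqrt d\,e^{-T/2}$. Itô's formula gives $\mathbb E|X_T|^2\le2d$, so the sampling error is at most $\sqrt{2d/N}$. This proves the upper bound in (1) whenever $N\ge e^T$, with no condition on $\rho$. Running for time $\log d$ gives $\mathcal R\le5$.

Finally, take $c=0.02/C$. The conditions $k\le d^c$ and $kT\le c\log d$ then give $\rho\ge2^{-C}d^{0.46}$, which yields the remaining claim for large $d$.

**Persistent chains.** Put $t=NT\ge1$. By the spectral gap, the average of a stationary diffusion over $[0,t]$ has mean squared error at most $8d/t$. By synchronous coupling, starting at the origin instead adds at most $\sqrt{8d}/t$ to the expected error. The total is at most $6\sqrt{d/t}$.

**Corollary 5.2.** Here $\rho$ is a constant multiple of $\sqrt d$. Comparing the means of one-dimensional projections gives $\mathrm{SW}_1(\pi_+,\pi_-)=\Omega(\rho/\sqrt d)=\Omega(1)$.

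Next, let $\mu$ and $\nu$ have Poincaré constant at most $2$, total variances $v,v'\in[d/2,2d]$, and means at distance $\ell$. Independent draws satisfy $\operatorname{Var}|X-Z|\le4$, so $\mathbb E|X-Z|=\sqrt{v+v'+\ell^2}+O(d^{-1/2})$. Consequently,

$$
\mathrm{MMD}^2(\mu,\nu)=\sqrt{v+v'+\ell^2}-\tfrac12\sqrt{2v}-\tfrac12\sqrt{2v'}+O(d^{-1/2}).
$$

For a target and the isotropic Gaussian with the same mean and total variance, this is $O(d^{-1/2})$. For $\pi_+$ and $\pi_-$ we have $\ell\ge2\rho$, and concavity of the square root shows that it is $\Omega(\sqrt d)$. Apply the disjoint-ball argument above in each of the two metrics.

**Corollary 5.3.** For each value of the seed, the possible students form a set of at most $2^{d^k+1}\le e^{d^k}$ spread laws. Given that $J$ is regular, Lemma 4.3 fails for this set with probability at most $2e^{-d}$. By Fubini's theorem, there is a regular $J$ for which it fails on a set of seeds of probability at most $2e^{-d}$. The potentials $U_\pm$ depend only on $J$, and Appendix A.6 applies to every other seed. ∎
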